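# A dimension threshold for posterior consistency on mixed-type bounded data under power-law hyperpriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wehrhahn, Barrientos and Jara (2025) model densities on a product of simplices and a hypercube by random Bernstein polynomials, and give tail conditions on the degrees for $L_1$ posterior consistency. We study how far these conditions can be relaxed. They can be dropped if the precision of the Dirichlet process has an exponential moment. If the precision and the degrees have power-law priors, consistency depends on the dimension of the sample space.

Suppose that the centering density is a product of strictly positive, non-polynomial $C^2$ densities on simplices of dimensions $d_1,\dots,d_M\ge2$ and on a hypercube of dimension $d_{M+1}$, the last having a non-uniform univariate marginal. Then the posterior is $L_1$-consistent at every continuous density if and only if
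$$2(d_1+\dots+d_M)+d_{M+1}<8 .$$
When the left side exceeds 8 and the data come from the centering density, the posterior is weakly consistent, yet its $L_1$ distance from the truth tends almost surely to the maximal value 2. The same count decides which marginal densities are consistent. This gives a Dirichlet process mixture, built from standard components, that has the Kullback–Leibler property and is not strongly consistent.

## 1 Introduction

Many datasets combine compositional variables, which take values in a simplex, with variables restricted to an interval. Random Bernstein polynomials respect both constraints. They were introduced for the unit interval by Petrone (1999) and adapted to the simplex by Barrientos et al. (2015). Liu et al. (2025) extended them to products of these spaces, with one random degree for each block of variables. They gave consistency results for joint, marginal and conditional densities.

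Weak consistency follows from the Kullback–Leibler property (Schwartz, 1965). Proofs of $L_1$-consistency add conditions that make rough densities unlikely a priori (Barron et al., 1999; Ghosal et al., 1999). For Bernstein polynomials these are tail conditions on the degree (Petrone and Wasserman, 2002; Walker, 2004; Liu et al., 2025).

There is little evidence that such conditions are needed. The standard counterexample, in Barron et al. (1999), uses a prior designed to track the data; see Walker et al. (2005) and Bariletto and Walker (2025). For univariate Gaussian location mixtures, Bariletto and Walker (2026) removed all tail conditions on the bandwidth when the centering measure has the conditionally conjugate form.

A separate line of work concerns priors on the precision of a Dirichlet process. When the process is observed directly, the absence of ties pushes the precision upward and can destroy even weak consistency (Freedman and Diaconis, 1983; Linero, 2026). Those examples lack the Kullback–Leibler property, and mixing with a kernel restores weak consistency.

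We show that the effect of the precision survives mixing in the $L_1$ topology, and we determine in which dimensions. Our priors can be as simple as a half-Cauchy precision, degree probabilities proportional to $k^{-2}$, and a product of Dirichlet and beta distributions as centering measure. We know of no earlier Dirichlet process mixture that has the Kullback–Leibler property and is $L_1$-inconsistent.

Informally, the mechanism is as follows. Let the data come from the centering density, and let its Bernstein approximation of degree $k$ have squared Hellinger error $k^{-s}$. The prior reproduces the law of the whole sample once $k\approx n^{1/s}$ and the precision is about $n^2$. Under power-law hyperpriors this explanation has only a polynomial cost, and it beats any explanation that learns the density from the data. A draw then consists of about $n^2$ bumps of width $k^{-1/2}$. In dimension $d$ these fill the space only if $n^{d/(2s)}\ll n^2$, that is, if $d/s<4$.

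Section 2 recalls the model, and Section 3 computes the exponent $s$. Section 4 states the consistency and inconsistency theorems. Section 5 applies them to the sample spaces of Liu et al. (2025), and Section 6 discusses their scope. All proofs are in the supplementary material that follows the references.

## 2 Bernstein polynomials on mixed-type spaces

Let $S_m=\{x\in[0,1]^m:\sum_{i\le m}x_i\le1\}$, and write $x_{m+1}=1-\sum_{i\le m}x_i$. The sample space is
$$\Delta_d=S_{d_1}\times\dots\times S_{d_M}\times[0,1]^{d_{M+1}},\qquad d=\sum_l d_l .$$
Its *blocks* are the simplices and the hypercube; either type may be absent. Block $l$ has degree $k_l$, and coordinate $r\in\{1,\dots,d\}$ lies in block $l(r)$. We regard the hypercube as a product of copies of $S_1$ that share a degree. These copies and the simplex blocks are the *factors* of $\Delta_d$.

For a factor $S_m$ of degree $k\ge m$ and an interior point $\theta$, put
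$$q=k-m+1,\qquad j_i=\lceil q\theta_i\rceil\ \ (i\le m),\qquad j_{m+1}=k+1-\sum_{i\le m}j_i .$$
The $j_i$ are positive integers, and $q\theta_i\le j_i\le q\theta_i+m$ for all $i\le m+1$. Let $K_{\boldsymbol k}(\cdot\mid\theta)$ be the product over the factors of the Dirichlet densities with parameters $(j_1,\dots,j_{m+1})$. The Bernstein density of Liu et al. (2025) is
$$b_{\boldsymbol k}^F(x)=\int K_{\boldsymbol k}(x\mid\theta)\,F(d\theta).$$
The Dirichlet mean and variance give
$$\int (x_r-\theta_r)^2K_{\boldsymbol k}(x\mid\theta)\,dx\le C/k_{l(r)} .\tag{1}$$
Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 The approximation exponent

### 3.1 Definition

For a density $f$ on a single block, let $T_kf$ be the Bernstein density of degree $k$ whose mixing measure has density $f$. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Definition 3.1.** A continuous, almost everywhere positive density $f$ on a block has *exponent* $s>0$ if the following hold.

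* (B1) $h^2(f,T_kf)\le Ck^{-s}$ for all $k$.
* (B2) For every large $K$ there is a function $\psi$ with $|\psi|\le1$ and $\int\psi^2f\le CK^{-s}$ such that $\int\psi\,(T_kf-f)\ge cK^{-s}$ whenever $K<k\le2K$.

Condition (B2) says that (B1) is sharp, and that one function detects the error over a whole dyadic range of degrees.

### 3.2 Properties

The following theorem is proved in Section S1.

**Theorem 3.2.**

1. A strictly positive $C^2$ density on a closed hypercube, with at least one non-uniform univariate marginal, has exponent $2$.
2. A strictly positive Lipschitz density on $S_m$, $m\ge2$, has exponent $1$.
3. A Dirichlet density on a simplex, or a product of beta densities on a hypercube, whose smallest parameter $a$ satisfies $a>1$ and $a\ne2$, has exponent $\min(a,2)$.

The smaller exponent in part 2 is caused by the face $x_{m+1}=0$, where $T_kf\to f/m!$. In particular, the uniform convergence stated in Theorem 3.4 of Liu et al. (2025) fails on that face, and we do not use it. See Ouimet (2022) for the boundary behavior of related estimators.

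## 4 The posterior distribution

### 4.1 The prior model

The prior $\Pi$ is the law of $g=b_{\boldsymbol k}^F$, where
$$F\mid M_0\sim{\rm DP}(M_0,F_0),\qquad M_0\sim\nu\ \text{ on }(0,\infty),\qquad k_l\sim p_l .$$
The degrees are independent of each other and of $(M_0,F)$. We always assume that each $p_l$ charges every admissible degree and that $F_0$ has an almost everywhere positive density $f_0$.

The observations $X_1,X_2,\dots$ are i.i.d. from a law $G_0$ with continuous density $g_0$ on $\Delta_d$, and $\Pi_n$ denotes the posterior. Every such $g_0$ lies in the Kullback–Leibler support of $\Pi$ (Lemma S1), so the posterior is always weakly consistent.

For nonempty $I\subset\{1,\dots,d\}$, let $g_I$ and $g_{0,I}$ be the marginal densities of $(x_r)_{r\in I}$. The $I$-marginal is *consistent at $g_0$* if $\Pi_n(\|g_I-g_{0,I}\|_1>\epsilon)\to0$ almost surely for every $\epsilon>0$.

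### 4.2 Posterior consistency

With a light-tailed precision, the degrees need no tail condition. The proof is in Section S2.3.

**Theorem 4.1.** If $E\,e^{aM_0}<\infty$ for some $a>0$, the posterior is $L_1$-consistent at every continuous density.

Our main result concerns priors that satisfy two assumptions.

* (A1) For some $\gamma,\beta_l>0$ and all $t\ge1$, $\ \nu(M_0>t)\asymp t^{-\gamma}$ and $p_l(k_l>t)\asymp t^{-\beta_l}$.
* (A2) $f_0=\prod_lf_l$, where $f_l$ is a density on block $l$ that has exponent $s_l$ and is not a polynomial.

Define the effective dimension
$$D(I)=\sum_{r\in I}1/s_{l(r)} .$$

**Theorem 4.2.** Assume (A1) and (A2), and fix $\epsilon\in(0,1)$.

1. If $D(I)<4$, the $I$-marginal is consistent at every continuous density.
2. If $D(I)=4$ and $g_0=f_0$, then $\Pi_n(\|g_I-g_{0,I}\|_1>2-\epsilon)$ is bounded away from zero in probability. That is, for each $\eta>0$ there is $c>0$ such that it exceeds $c$ with probability at least $1-\eta$ for all large $n$.
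3. If $D(I)>4$ and $g_0=f_0$, then $\Pi_n(\|g_I-g_{0,I}\|_1>2-\epsilon)\to1$ almost surely.

Hence the posterior is $L_1$-consistent at every continuous density if and only if $\sum_ld_l/s_l<4$.

The threshold does not depend on $\gamma$ or on the $\beta_l$. Parts 1 and 2 of Theorem 3.2 turn it into the condition in the abstract.

We can also list every density at which failure occurs. Set $T_\infty f=f$. For a vector $\boldsymbol k^*$ of admissible or infinite degrees, let
$$g^{\boldsymbol k^*}=\prod_lT_{k_l^*}f_l,\qquad J=\{l:k_l^*=\infty\},\qquad D_J(I)=\sum_{r\in I:\ l(r)\in J}1/s_{l(r)} .$$
Let $\mathcal E$ be the countable set of densities $g^{\boldsymbol k^*}$ with $J\neq\emptyset$.

**Theorem 4.3.** Assume (A1) and (A2).

* (a) The posterior is $L_1$-consistent at every continuous $g_0\notin\mathcal E$.
* (b) Let $g_0=g^{\boldsymbol k^*}\in\mathcal E$. If $D_J(I)<4$, the $I$-marginal is consistent at $g_0$. If $D_J(I)=4$ or $D_J(I)>4$, the conclusion of part 2 or part 3 of Theorem 4.2 holds, respectively. These last two statements do not use the tails of $p_l$ for $l\notin J$.

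Theorem 4.2 follows, because $D_J(I)\le D(I)$, with equality for $g_0=f_0$. Theorem 4.3 is proved in Sections S2.3–S2.6.

Theorem 4.4 of Liu et al. (2025) assumes that the *product* of the tails of the $p_l$ is exponentially small. For their fixed precision, Theorem 4.1 shows that this assumption is superfluous. They also remark that the result extends to any stick-breaking weights. That extension fails for the weights of a Dirichlet process with half-Cauchy precision. To see this, take $J=\{1,\dots,M\}$ with $\sum_{l\le M}d_l/s_l>4$, and let $p_{M+1}(k_{M+1}>t)\le C\exp(-e^t)$. Their conditions hold with $k_n^{(l)}=\lceil\log n\rceil$, while Theorem 4.3(b) gives inconsistency.

### 4.3 Conditional distributions

Let $I_i$ be the set of coordinates outside block $i$. Liu et al. (2025) measure the error in the conditional density of block $i$ by
$$\rho_i(g)=\iint|g(x_i\mid x_{I_i})-g_0(x_i\mid x_{I_i})|\,g_{0,I_i}(x_{I_i})\,dx_i\,dx_{I_i}.$$
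The triangle inequality gives $\big|\rho_i(g)-\|g-g_0\|_1\big|\le\|g_{I_i}-g_{0,I_i}\|_1$. Theorem 4.2 therefore has the following consequence.

**Corollary 4.4.** Assume (A1), (A2) and $g_0=f_0$. If $D(I_i)<4<\sum_ld_l/s_l$, then $\Pi_n(\rho_i(g)>2-\epsilon)\to1$ almost surely for every $\epsilon>0$.

## 5 Illustrations

The table gives $\sum_ld_l/s_l$ for the three sample spaces of Liu et al. (2025). Under (A1), consistency holds at all continuous densities exactly for the entries below 4.

| Sample space | Non-polynomial, as in Theorem 3.2(1–2) | Dirichlet and beta, parameters $5/3$ | Dirichlet and beta, parameters $5/2$ |
|---|---|---|---|
| Scenario I: $S_2\times[0,1]$ | 2.5 | 1.8 | 1.5 |
| Scenario II: $S_3\times S_2\times[0,1]^2$ | 6 | 4.2 | 3.5 |
| NHANES: $S_3\times S_2\times[0,1]^3$ | 6.5 | 4.8 | 4 |

For an explicit example, take the NHANES space, a half-Cauchy $M_0$, $p_l(k)\propto k^{-2}$, and all centering parameters equal to $5/3$. Let the data come from $F_0$. Every marginal of at most six of the eight coordinates is then consistent. Every marginal of seven or eight coordinates has $L_1$ error tending to 2. So does the conditional density of the $S_2$ block given the rest, which is the quantity estimated in their application. Checks based on low-dimensional marginals would not reveal this failure.

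The prior that Liu et al. actually fit has a gamma precision. Before truncation of the stick-breaking series, it is consistent by Theorem 4.1.

## 6 Concluding remarks

For this model, heavy tails on the degrees are harmless when the precision has an exponential moment. Under (A1) and (A2) they are harmless exactly below effective dimension four. At and above that dimension, failure is confined to a countable set, but the set contains the prior guess itself.

The threshold theorem does not cover polynomial centering densities, such as the uniform. It concerns posterior draws, and we make no claim about the posterior mean. We have not determined the limiting law of the error in the critical case.

## References

Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

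Barrientos, A. F., Jara, A. and Quintana, F. A. (2015). Bayesian density estimation for compositional data using random Bernstein polynomials. *J. Statist. Plann. Inference* 166, 116–125.

Barron, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.* 17, 107–124.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.

Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP 2018*; arXiv:1708.02728.

Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* 11, 1109–1118.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* 27, 143–158.

Kruijer, W. and van der Vaart, A. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *J. Statist. Plann. Inference* 138, 1981–1992.

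Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Liu, R., Wehrhahn, C., Barrientos, A. F. and Jara, A. (2025). Bayesian nonparametric modeling of mixed-type bounded data. arXiv:2503.09451.

Ouimet, F. (2022). On the boundary properties of Bernstein estimators on the simplex. arXiv:2006.11756.

Petrone, S. (1999). Bayesian density estimation using Bernstein polynomials. *Canad. J. Statist.* 27, 105–126.

Petrone, S. and Wasserman, L. (2002). Consistency of Bernstein polynomial posteriors. *J. R. Stat. Soc. B* 64, 79–100.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32, 2028–2043.

Walker, S. G., Lijoi, A. and Prünster, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* 92, 765–778.

# Supplementary Material

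## S1 Proofs of results from Section 3

Extend a density $f$ on $S_m$ by zero. Let $Z$ be multinomial with $q-1$ trials and probabilities $(x_1,\dots,x_{m+1})$, and let $U$ be independent of $Z$ and uniform on $[0,1]^m$. Define $Y$ by $qY_i=Z_i+U_i$ for $i\le m$, so that $qY_{m+1}=Z_{m+1}+1-\sum_iU_i$.

The Dirichlet density with parameter $j$ equals $\{k!/(k-m)!\}P(Z=j-1)$. Hence
$$T_kf(x)=\frac{k!}{(k-m)!\,q^m}\,Ef(Y)=\{1+O(1/k)\}\,Ef(Y).\tag{S1}$$
On a hypercube the same formula holds with independent coordinates and $m=1$. In all cases $|EY-x|\le C/k$ and $E|Y-x|^2\le C/k$.

We also need a moment expansion. Let $x_r$ be a coordinate of a factor $S_m$, and let $\mu_p$ be its $p$th moment under $f$. Its $p$th moment under the kernel is $\prod_{i=0}^{p-1}(j_r+i)/(k+1+i)$. With $\omega=j_r-q\theta_r$,
$$\frac{j_r+i}{k+1+i}=\theta_r+\frac{\omega+i-(m+i)\theta_r}{k+1+i}.$$
Since $\theta_r$ has a density, $E(\omega\theta_r^{p-1})\to\mu_{p-1}/2$. Therefore
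$$k\int x_r^p\,(T_kf-f)\longrightarrow\frac p2\{p\mu_{p-1}-(2m+p-1)\mu_p\}.\tag{S2}$$
These limits all vanish only if $x_r\sim{\rm Beta}(1,2m-1)$. Otherwise (B2) holds with $s=2$ and $\psi=\pm x_r^p/K$ for a suitable $p$.

**Part 1.** Taylor's formula in (S1) gives $\|T_kf-f\|_\infty\le C/k$. As $f$ is bounded below, (B1) holds with $s=2$. Condition (B2) follows from (S2) with $m=1$.

**Part 2.** The point $Y$ can leave $S_m$ only if $Z_{m+1}\le m$. Thus
$$|T_kf-f|(x)\le Ck^{-1/2}+CP(Z_{m+1}\le m).$$
The last probability has integral $O(1/k)$ over $S_m$. This gives (B1) with $s=1$.

Let $x_{m+1}\le1/(10K)$ and $K<k\le2K$. Then $P(Z_{m+1}\ge1)\le1/5$. If $Z_{m+1}=0$, then $Y\in S_m$ exactly when $\sum_iU_i\le1$, an event of probability $1/m!\le1/2$. For large $K$, it follows that $T_kf\le0.8f$ on this layer. The layer has $f$-mass of order $1/K$, so minus its indicator satisfies (B2). The same argument gives $T_kf\to f/m!$ on the face $x_{m+1}=0$.

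**Part 3.** The squared Hellinger distance is subadditive over products, and a function $\psi$ for one factor serves for the product. It therefore suffices to treat one Dirichlet factor with parameters $a_i\ge a$, proving (B2) when $\min_ia_i=a$.

Let $\Omega=\{x:x_i\ge1/k\text{ for all }i\le m+1\}$. For $x\in\Omega$ put $\zeta_i=Y_i/x_i-1$. Binomial moment bounds give
$$|E\zeta_i|\le C/(kx_i),\qquad E|\zeta_i|^p\le C_p/(kx_i)\quad(p\ge2).$$
The ratio $f(Y)/f(x)=\prod_i(1+\zeta_i)_+^{a_i-1}$ differs from $1+\sum_i(a_i-1)\zeta_i$ by at most $C(|\zeta|^2+|\zeta|^p)$, where $p=\sum_ia_i$. By (S1), $|T_kf/f-1|\le C\sum_i(kx_i)^{-1}$ on $\Omega$. Hence
$$\int_\Omega\frac{(T_kf-f)^2}f\le Ck^{-2}\int_{1/k}^1t^{a-3}dt\le Ck^{-\min(a,2)}.$$

Next, $\int_{\Omega^c}f\le Ck^{-a}$. The event $j_i=z$ implies $\theta_i\le z/q$, so it has probability at most $C(z/k)^a$. Given this event, the kernel assigns probability $P\{{\rm Bin}(k,1/k)\ge z\}\le1/z!$ to $\{x_i<1/k\}$. Summing over $z$ gives $\int_{\Omega^c}T_kf\le Ck^{-a}$. This proves (B1).

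If $a>2$, (B2) follows from (S2). Suppose that $a=a_i<2$. For $\eta\le1/4$, let
$$\Omega'=\{x:\ x_i\le\eta/K,\ \ x_{i'}\ge1/(2m)\text{ for all }i'\ne i\}.$$
Take $x\in\Omega'$ and $K<k\le2K$ with $K$ large. With probability bounded below independently of $\eta$, we have $Z_i=0$, $qY_i\ge1/2$, and $Y_{i'}\ge1/(4m)$ for all $i'\ne i$. Thus $T_kf\ge cK^{1-a}$ on $\Omega'$, whereas $f\le C(\eta/K)^{a-1}$ there. Fix a small $\eta$. Since $\Omega'$ has volume of order $1/K$, its indicator satisfies (B2). ∎

## S2 Proofs of results from Section 4

### S2.1 Notation and prior support

Let $G$ be the law with density $g$. Write $F=\sum_iw_i\delta_{\theta_i}$ with the weights in decreasing order. The atoms are i.i.d. from $F_0$ and independent of the weights. Put
$$W_H=\sum_{i\le H}w_i,\qquad N_I(\boldsymbol k)=\prod_{r\in I}k_{l(r)}^{1/2},\qquad L_n(A)=\int_A\prod_{i\le n}\frac{g(X_i)}{g_0(X_i)}\,d\Pi .$$
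Then $\Pi_n(A)=L_n(A)/L_n$, where $L_n$ is the integral over the whole parameter space. For any test $\phi$, possibly randomized, Markov's inequality gives
$$P_0\{L_n(A)>t\}\le E_0\phi+t^{-1}\int_AE_g(1-\phi)\,d\Pi .\tag{S3}$$

Call a sequence $A_n$ *negligible* if $n^pL_n(A_n)\to0$ almost surely for every $p$. By the Borel–Cantelli lemma, this holds if $E_0\phi_n$ and the integral in (S3) decay faster than every power of $n$. If both decay exponentially, so does $L_n(A_n)$. The choice $\phi_n=0$ covers sets of small prior probability. We combine tests by taking their maximum.

For fixed $A$, the sequence $L_n(A)$ is a nonnegative supermartingale, so $P_0\{\sup_nL_n(A)>j^2\Pi(A)\}\le j^{-2}$. Applying this to $A_{2^j}$ shows that
$$A_n\text{ decreasing},\quad\Pi(A_n)\le Cn^{-b}\quad\Longrightarrow\quad L_n(A_n)=O(n^{-b}\log^2n)\ \text{ a.s.}\tag{S4}$$

**Lemma S1.** Every continuous $g_0$ is in the Kullback–Leibler support of $\Pi$. Consequently (Schwartz, 1965), $e^{cn}L_n\to\infty$ almost surely for every $c>0$.

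*Proof.* The classical Bernstein polynomials of $g_0+\eta$ converge uniformly on $\Delta_d$, and they are positive combinations of our kernels. So for some $\boldsymbol k$ there is such a combination $p$ with $g_0\le p\le g_0+2\eta$.

Given $M_0$, the mixture weights of $b_{\boldsymbol k}^F$ have a Dirichlet distribution with positive parameters. With positive prior probability, the degrees equal $\boldsymbol k$ and each weight is at least $1-\eta$ times the corresponding weight of $p/\int p$. On this event $g\ge(1-\eta)g_0/(1+2\eta)$. ∎

### S2.2 Lemmas on partitions, tests and weights

For a finite partition $\mathcal P$ of the range of $(x_r)_{r\in I}$, write $\|G-G_0\|_{\mathcal P}=\sum_{A\in\mathcal P}|G(A)-G_0(A)|$. The next lemma expresses the fact that a kernel of degree $k$ has bandwidth $k^{-1/2}$, which is also exploited by Kruijer and van der Vaart (2008).

**Lemma S2.** Fix $I$ and $\epsilon>0$. There is $C\ge1$ with the following properties.

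* (a) For each $\boldsymbol k$ there is a partition $\mathcal P$ with at most $CN_I(\boldsymbol k)$ cells, depending only on $(k_{l(r)})_{r\in I}$, such that $\|G-G_0\|_{\mathcal P}\ge\|g_I-g_{0,I}\|_1-\epsilon$ for all $F$.
* (b) For each integer $H\ge1$ there are at most $CH$ partitions, each with at most $CH$ cells, such that whenever $N_I(\boldsymbol k)\ge CH$ one of them satisfies $\|G-G_0\|_{\mathcal P}\ge2W_H-\epsilon$.

*Proof.* (a) Within each factor, the marginal of a kernel is a Dirichlet density on some $S_m$, with positive integer parameters $j_i$ that sum to $k+1$. Put $y_i=\sqrt{(k+1)x_i}$, and partition $S_m$ by the integer parts of $y_i/\eta$, $i\le m+1$. The vector $y$ lies on a sphere of radius $\sqrt{k+1}$, so there are at most $C(\sqrt k/\eta)^m$ cells. Each has diameter at most $C\eta$.

We have $E(y_i-\sqrt{j_i})^2\le E(y_i^2-j_i)^2/j_i\le1$, and the density of $x_i$ is at most $k$. Hence the set
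$$\{|y_i-\sqrt{j_i}|\le R\ \text{ and }\ y_i\ge1/R\ \text{ for all }i\}$$
has probability at least $1-2(m+1)/R^2$.

Up to a constant, the log density is $\sum_i\{2(j_i-1)\log y_i-y_i^2\}$. The derivative of the $i$th term is $2(j_i-1-y_i^2)/y_i$. When $|y_i-\sqrt{j_i}|\le R+1$ and $y_i\ge1/(2R)$, it is bounded by a constant depending only on $R$. So for $\eta\le1/(2R)$, the log density varies by at most $C_R\eta$ on every cell that meets the displayed set.

Taking $R$ large and then $\eta$ small makes the density arbitrarily $L_1$-close to its cell averages, uniformly in $k$ and $j$. This property passes to products and to mixtures, hence to $g_I$. For small $\eta$ it also holds for $g_{0,I}$, since the cells have small diameter. The triangle inequality gives (a).

(b) Let $T\ge1$ and $N_I(\boldsymbol k)\ge2^dTH$. Choose powers of two $m_r\le k_{l(r)}^{1/2}$ with $TH\le\prod_{r\in I}m_r\le2TH$, and use the grid with sides $1/m_r$. At most $\{1+\log_2(2TH)\}^d$ grids arise in this way.

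By (1), for $R$ large the kernel at $\theta$ gives mass at least $1-\epsilon/4$ to the box $\{|x_r-\theta_r|\le R/m_r,\ r\in I\}$. Let $A$ be the union of the cells that meet the boxes of $\theta_1,\dots,\theta_H$. Then $G(A)\ge W_H-\epsilon/4$, and $A$ has volume at most $(2R+2)^d/T$. Since $g_{0,I}$ is bounded, $G_0(A)\le\epsilon/4$ for $T$ large. Finally, $\|G-G_0\|_{\mathcal P}\ge2\{G(A)-G_0(A)\}$. ∎

We use Theorem 2 of Diakonikolas et al. (2018); see Barron (1989) for an early result of this kind. A given distribution on $N$ points can be tested against all distributions at $\ell_1$ distance at least $\epsilon$, with both error probabilities at most $\delta$, from
$$C\epsilon^{-2}\{\sqrt{N\log(1/\delta)}+\log(1/\delta)\}$$
observations. Thus $n$ observations give errors at most $2\exp\{-c_\epsilon\min(n,n^2/N)\}$.

**Lemma S3.** Fix $I$ and $\epsilon,\eta>0$. For integers $n\le H\le n^2$, there is a test of $g_0$ against
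$$\{\|g_I-g_{0,I}\|_1>\epsilon\}\setminus\{N_I(\boldsymbol k)>H,\ W_H<\eta\}$$
with both errors at most $Cn^Ce^{-cn^2/H}$.

*Proof.* Let $C_1$ be the constant of Lemma S2(b) with $\eta$ in place of $\epsilon$. If $N_I(\boldsymbol k)\le C_1H$, Lemma S2(a) supplies a partition with $O(H)$ cells on which the distance is at least $\epsilon/2$. Only polynomially many such partitions arise.

If $N_I(\boldsymbol k)>C_1H$, then $W_H\ge\eta$ on the stated set. Lemma S2(b) then supplies a partition on which the distance is at least $\eta$. Combine the tests for all these partitions. ∎

**Lemma S4.**

* (a) If $0<\epsilon<1$ and $M_0\log(1/\epsilon)\le H/6$, then $\Pi(W_H<1-\epsilon\mid M_0)\le e^{-H/2}$.
* (b) If $|\varphi|\le1$ and $F_0\varphi^2\le v\le2$, then $\Pi(|F\varphi-F_0\varphi|>v/8\mid M_0)\le2e^{-M_0v/512}$.

*Proof.* (a) By stick-breaking, $1-W_H$ is at most a product $B$ of $H$ independent ${\rm Beta}(M_0,1)$ variables. Since $EB^{M_0}=2^{-H}$, the probability is at most $\epsilon^{-M_0}2^{-H}\le e^{-H/2}$.

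(b) Write $F$ as a normalized gamma process $\Gamma$ with base measure $M_0F_0$, and put $\chi=\varphi-F_0\varphi-v/8$. Then $|\chi|\le3$, $F_0\chi=-v/8$ and $F_0\chi^2\le2v$. With $\lambda=1/32$,
$$P(\Gamma\chi>0)\le Ee^{\lambda\Gamma\chi}=\exp\{-M_0F_0\log(1-\lambda\chi)\}\le\exp\{M_0(\lambda F_0\chi+\lambda^2F_0\chi^2)\}\le e^{-M_0v/512}.$$
Apply the same bound to $-\varphi$. ∎

### S2.3 Proofs of Theorem 4.1 and Theorem 4.3(a)

Take $I=\{1,\dots,d\}$ and $H=n$. By Lemmas S1 and S3, it suffices to show that, for some $\eta>0$, the value of $L_n$ on
$$A_n=\{N_I(\boldsymbol k)>n,\ W_n<\eta\}$$
is almost surely exponentially small.

For Theorem 4.1, take $\eta=1/2$. Lemma S4(a) gives $\Pi(A_n)\le\nu(M_0>cn)+e^{-n/2}$, which decays exponentially.

For Theorem 4.3(a), note that $b_{\boldsymbol k}^{F_0}=g^{\boldsymbol k}$. By (B1), the map $\boldsymbol k^*\mapsto g^{\boldsymbol k^*}$ is $L_1$-continuous on the compact set of finite or infinite degree vectors. Since $g_0\notin\mathcal E$, the densities $g^{\boldsymbol k}$ with $N_I(\boldsymbol k)$ large form a totally bounded set at positive distance from $g_0$. There are therefore $\eta\in(0,1)$ and finitely many measurable sets such that, for each such $\boldsymbol k$, one of them, $V$, satisfies $\int_Vg^{\boldsymbol k}-G_0(V)\ge3\eta$.

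Condition on $\boldsymbol k$ and on weights with $W_n<\eta$. We have
$$G(V)-\int_Vg^{\boldsymbol k}=\sum_iw_i\Big\{\int_VK_{\boldsymbol k}(\cdot\mid\theta_i)-\int_Vg^{\boldsymbol k}\Big\},$$
where the terms are independent and centered. The first $n$ terms sum to at least $-\eta$. Since $\sum_{i>n}w_i^2\le w_n\le1/n$, Hoeffding's inequality shows that the rest sum to at least $-\eta$, except with probability $e^{-2\eta^2n}$.

Thus $G(V)-G_0(V)\ge\eta$ on $A_n$, apart from a set of exponentially small prior probability. The empirical frequencies of the finitely many sets $V$ give tests with exponentially small errors. ∎

### S2.4 Small degrees are excluded

From now on, $g_0=g^{\boldsymbol k^*}\in\mathcal E$. For $l\in J$, the marginal of $g_0$ on block $l$ is $f_l$.

**Lemma S5.** Let $l\in J$ and let $K$ be large. There is a test $\phi$ with $E_0\phi\le\exp(-cnK^{-s_l})$ such that, whenever $K<k_l\le2K$,
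$$E_\Pi\{E_g(1-\phi)\mid\boldsymbol k,M_0\}\le\exp(-cnK^{-s_l})+4\exp(-cM_0K^{-s_l}).$$

*Proof.* Take $\psi$ from (B2), and write $k=k_l$. By (B1),
$$\int\psi^2T_kf_l\le2\int\psi^2f_l+2h^2(f_l,T_kf_l)\le CK^{-s_l}.$$
After multiplying $\psi$ by a small constant, we have $v=cK^{-s_l}\le2$ such that
$$\int\psi\,(T_kf_l-f_l)\ge v,\qquad\int\psi^2f_l\le v,\qquad\int\psi^2T_kf_l\le v.$$

Apply Lemma S4(b) to the two functions $\theta\mapsto\int\psi K_{\boldsymbol k}(\cdot\mid\theta)$ and $\theta\mapsto\int\psi^2K_{\boldsymbol k}(\cdot\mid\theta)$. Both have second moment at most $v$ under $F_0$. Except with conditional prior probability $4e^{-M_0v/512}$, we obtain
$$G\psi\ge G_0\psi+7v/8,\qquad G\psi^2\le2v .$$
Reject when $n^{-1}\sum_i\psi(X_i)>G_0\psi+v/2$. Bernstein's inequality bounds both errors by $e^{-cnv}$. ∎

**Lemma S6.** For $l\in J$ and $0<\delta<1$, the sets $\{k_l^{s_l}\le n^{1-\delta}\}$ are negligible.

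*Proof.* Fix $p$. We choose a large constant $K_1$ below and split the set into three parts.

*First part: $k_l\le K_1$.* The marginal of $g$ on block $l$ lies in a finite-dimensional space of polynomials that does not contain $f_l$. By the Hahn–Banach theorem, some bounded function integrates to zero against this space and to one against $f_l$. Its sample mean gives tests with exponentially small errors.

*Second part: $K_1<k_l\le n^{(1-\delta)/s_l}$ and $M_0>n^{1-\delta/2}$.* Cover the degrees by $O(\log n)$ dyadic ranges. In each range, the bounds of Lemma S5 are at most $5\exp(-cn^{\delta/2})$. This part is therefore negligible.

*Third part: $k_l>K_1$ and $M_0\le n^{1-\delta/2}$.* Fix a coordinate $r$ in block $l$ and a large integer $m$. Choose disjoint open intervals $V_0^+,\dots,V_m^+$ in $(0,1)$. Choose nested nonempty open intervals $V_i^-\subset V_i\subset V_i^+$, each with its closure inside the next. We identify an interval with the event that coordinate $r$ lies in it.

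By (1), we can take $K_1$ so large that the kernel at $\theta$ has two properties:

* it gives $V_i^+$ mass at least $3/4$ when $\theta_r\in V_i$;
* it gives $V_i^-$ mass at most $G_0(V_i^-)/4$ when $\theta_r\notin V_i$.

Put $\varrho=n^{-1/2+\delta/8}$, and let $\mathcal S$ be the event that $|G(V)-G_0(V)|\le\varrho$ for all $V$ among the $V_i^\pm$. By Hoeffding's inequality, the complement of $\mathcal S$ can be tested with errors at most $C\exp(-cn^{\delta/4})$. It remains to bound the prior probability of $\mathcal S$ given $(\boldsymbol k,M_0)$.

Let $z_i=F(V_i)$ for $1\le i\le m$, and $z_0=1-\sum_{i\ge1}z_i$. The vector $(z_0,\dots,z_m)$ is Dirichlet with parameters $M_0\alpha_i$, where the $\alpha_i>0$ are fixed and sum to one. It is independent of the normalized restrictions of $F$ to the corresponding $m+1$ sets. We condition on these restrictions.

On $\mathcal S$, for large $n$, we have $F(V_i)\ge G_0(V_i^-)/2$ for $0\le i\le m$. So all the $z_i$ are bounded below by a positive constant. Since $\prod_iz_i^{\alpha_i}\le\prod_i\alpha_i^{\alpha_i}$, the Dirichlet density in this region is at most
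$$C\,\Gamma(M_0)\prod_{i=0}^m\frac{\alpha_i^{M_0\alpha_i}}{\Gamma(M_0\alpha_i)}\le C(1+M_0)^{m/2}.$$
The last step uses Stirling's formula for large $M_0$, and $\Gamma(x)\sim1/x$ for small $M_0$.

The vector $(G(V_i^+))_{i=1}^m$ equals $z_0\boldsymbol a+A(z_1,\dots,z_m)^\top$, where $\boldsymbol a$ and $A$ depend only on $\boldsymbol k$ and the restrictions. The matrix $A$ is nonnegative, its column sums are at most one, and its diagonal entries are at least $3/4$. Hence $\|Ay\|_1\ge\|y\|_1/2$ for every $y$.

For each $z_0$, the event $\mathcal S$ therefore confines $(z_1,\dots,z_m)$ to a set of $\ell_1$ diameter at most $4m\varrho$. So it confines $(z_0,\dots,z_{m-1})$ to a set of volume at most $C\varrho^{m-1}$. It follows that
$$\Pi(\mathcal S\mid\boldsymbol k,M_0)\le C\varrho^{m-1}n^{(1-\delta/2)m/2}\le Cn^{1/2-m\delta/8}.$$
Choose $m$ so that this is $O(n^{-p-3})$. By (S3) and the Borel–Cantelli lemma, the third part contributes $o(n^{-p})$ almost surely. ∎

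### S2.5 A lower bound for the marginal likelihood

Put
$$u=\min_{l\in J}k_l^{s_l},\qquad\beta=\sum_{l\in J}\beta_l/s_l,\qquad R_t=\{u>t,\ \ k_l=k_l^*\text{ for }l\notin J,\ \ M_0>t^2\}.$$
By (A1), $\Pi(u>t)\asymp t^{-\beta}$ and $\Pi(R_t)\asymp t^{-\beta-2\gamma}$.

**Lemma S7.** Let $n\le t$. If $R\subset R_t$ is determined by $(\boldsymbol k,M_0)$ and $\Pi(R)>0$, then
$$E_0|L_n(R)/\Pi(R)-1|\le C\sqrt{n/t}.$$
Moreover, for every $\delta>0$, almost surely $L_n\ge c\,n^{-(1+\delta)(\beta+2\gamma)}$ for all large $n$.

*Proof.* Since $g_0>0$ almost everywhere, the expectation is the $L_1$ distance between $g_0^{\otimes n}$ and the prior predictive density of the sample given $R$.

Fix $(\boldsymbol k,M_0)$ in $R$. In the Pólya urn, all $n$ latent variables are fresh draws from $F_0$ with probability at least $1-n^2/(2M_0)$. On that event the sample is i.i.d. from $g^{\boldsymbol k}$. By (B1), $h^2(g^{\boldsymbol k},g_0)\le C/t$. The $L_1$ distance is therefore at most $n^2/t^2+2\sqrt{Cn/t}$. Averaging over $R$ proves the first claim.

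For the second claim, take $t_j=2^{j(1+\delta)}$. The ratio $L_n(R_{t_j})/\Pi(R_{t_j})$ is a martingale in $n$. By Doob's inequality, it falls below $1/2$ for some $n\le2^j$ with probability at most $C2^{-j\delta/2}$. These probabilities are summable. Use the resulting bound for $2^{j-1}<n\le2^j$. ∎

### S2.6 Proof of Theorem 4.3(b)

Put $\tau=D_J(I)/2$.

**The case $\tau<2$.** Let $\delta>0$ be small and $H=\lceil n^{2-\delta}\rceil$. By Lemmas S3 and S6, the set $\{\|g_I-g_{0,I}\|_1>\epsilon\}$ is contained, up to negligible sets, in
$$A_n=\{u>n^{1-\delta},\ \ N_I(\boldsymbol k)>H,\ \ W_H<1/2\}.$$
These sets decrease with $n$.

Let $\kappa=(2-\tau)/d$. If $k_l\le n^{1/s_l+\kappa}$ for all $l\in J$, and $k_l\le n^\kappa$ for all $l\notin J$, then $N_I(\boldsymbol k)\le n^{1+\tau/2}\le H$. So on $A_n$ some degree exceeds its bound. By Lemma S4(a), $\Pi(W_H<1/2)\le CH^{-\gamma}$. Independence and (A1) now give
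$$\Pi(A_n)\le Cn^{-(1-\delta)(\beta+2\gamma)-\kappa\min_l\beta_l}.$$
For small $\delta$, (S4) and Lemma S7 give $L_n(A_n)/L_n\to0$ almost surely. Negligible sets also have vanishing posterior probability, by Lemma S7. This proves consistency.

**A bound for $\tau\ge2$.** Let $\mathcal C=\{\|g_I-g_{0,I}\|_1\le2-\epsilon\}$. If $u>t$, then $N_I(\boldsymbol k)\ge t^\tau$. For large $t$, Lemma S2(b), applied with $\epsilon/4$, shows that $W_H<1-\epsilon/4$ on $\mathcal C\cap\{u>t\}$, where $H=\lfloor t^\tau/C\rfloor$.

By Lemma S4(a), there is therefore $c_0>0$ such that $Q_t=\{u>t,\ M_0>c_0t^\tau\}$ satisfies
$$\Pi\big((\mathcal C\cap\{u>t\})\setminus Q_t\big)\le Ce^{-ct^\tau},\qquad\Pi(Q_t)\le Ct^{-\beta-\gamma\tau}.\tag{S5}$$
Neither this bound nor Lemmas S5–S7 use the tails of $p_l$ for $l\notin J$.

**The case $\tau>2$.** The sets $\{u\le n^{1-\delta}\}$ are negligible by Lemma S6. Apply (S4) and (S5) to $\mathcal C\cap\{u>n^{1-\delta}\}$. Almost surely,
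$$L_n(\mathcal C)=O\big(n^{-(1-\delta)(\beta+\gamma\tau)}\log^2n\big).$$
Choose $\delta$ so small that $(1-\delta)(\beta+\gamma\tau)>(1+\delta)(\beta+2\gamma)$. Lemma S7 then gives $\Pi_n(\mathcal C)\to0$ almost surely.

**The case $\tau=2$.** Put $\pi_n=n^{-\beta-2\gamma}$. It suffices to show that $L_n(\mathcal C^c)/\pi_n$ is bounded away from zero in probability and that $L_n(\mathcal C)/\pi_n$ is bounded in probability.

For the first claim, fix $\eta>0$. Choose $T\ge1$ so that the bound in Lemma S7 is at most $\eta/2$ at $t=Tn$. By (A1), choose $T_1$ with $\nu(T^2n^2<M_0\le T_1n^2)\ge cn^{-2\gamma}$. Then choose $T_2\ge T$ with $c_0T_2^2\ge T_1$. The set
$$R=R_{Tn}\cap\{u>T_2n,\ \ M_0\le T_1n^2\}$$
has $\Pi(R)\ge c\pi_n$. By Lemma S7, $L_n(R)\ge c\pi_n/2$ with probability at least $1-\eta$. The set $R$ is disjoint from $Q_{T_2n}$, so $R\cap\mathcal C$ has exponentially small prior probability by (S5). Hence $L_n(R\cap\mathcal C)=o_P(\pi_n)$, and the first claim follows.

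For the second claim, discard the negligible sets $\{u\le n^{3/4}\}$. Put $t_i=n2^{-i}$ and fix an integer $i_0$. By (S5),
$$\Pi(\mathcal C\cap\{u>t_{i_0}\})\le C(i_0)\pi_n .$$
What remains is covered by the shells $B_i=\{t_i<u\le2t_i\}$ with $i>i_0$ and $t_i\ge n^{3/4}/2$. For these shells, $2^i\le t_i$ when $n$ is large.

On $B_i$, some $l\in J$ has $t_i<k_l^{s_l}\le2t_i$. These degrees are covered by a bounded number of dyadic ranges $(K,2K]$ with $K^{s_l}\asymp t_i$. Let $\phi_i$ be the maximum of the corresponding tests from Lemma S5. Then $E_0\phi_i\le Ce^{-c2^i}$. On $Q_{t_i}$ we have $M_0K^{-s_l}\ge ct_i$. Lemma S5 and (S5) therefore give
$$\int_{\mathcal C\cap B_i}E_g(1-\phi_i)\,d\Pi\le Ce^{-ct_i^2}+Ct_i^{-\beta-2\gamma}e^{-c2^i}\le C\pi_n\,2^{i(\beta+2\gamma)}e^{-c2^i}.$$
The last bound is summable in $i$. Applying (S3) with $\phi=\max_i\phi_i$ yields
$$P_0\big\{L_n(\mathcal C\cap\{u>n^{3/4}\})>x\pi_n\big\}\le C\sum_{i>i_0}e^{-c2^i}+C'(i_0)/x .$$
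Taking $i_0$ large and then $x$ large proves the second claim, and completes the proof. ∎
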